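# Individual-heterogeneous Gaussian Mixtures without Separation: Minimax Rates and a Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the individual-heterogeneous mixture model of Qing, each observation is a cluster center multiplied by an unknown individual scale, plus noise of an unknown individual level. For Gaussian noise and at most $K$ clusters, we determine how accurately the cluster directions can be estimated without separation, and how much separation is needed to estimate the number of clusters. One estimator, told nothing about the heterogeneity, attains both limits up to logarithmic factors in the sample size. This holds for every distribution of individual signal-to-noise ratios on $[1,\infty)$ and in every dimension $p\ge5$, including $p\gg n$. The rates reveal a critical dimension. If $p\ge4K-1$, the estimator matches an oracle that knows all individual scales and noise levels. If $p<4K-1$, every estimator loses a power of $n$ against this oracle for some distribution of the heterogeneity.

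## 1 Introduction

Observations from one population often share a pattern while differing widely in intensity and quality. Qing [1] modeled this by giving each observation of a mixture its own scale and noise level. That paper proves that a spectral method recovers all labels when the number of clusters is known and the centers are linearly independent and well separated. It leaves open the estimation of the number of clusters, the estimation of the centers, and minimax lower bounds. These questions remain meaningful when the clusters overlap so heavily that labels cannot be recovered.

Two literatures treat special cases. The first assumes homogeneity. For $K$ Gaussians with a known common variance, the mixing distribution can be estimated at the optimal rate $n^{-1/(4K-2)}$ on the line [2, 3], and $(p/n)^{1/4}+n^{-1/(4K-2)}$ in dimension $p$ [4]. Gassiat and Naulet [5] recently found the optimal separation for estimating the number of components. The second literature allows arbitrary unknown variances but only one center [6–9]. There, Compton and Valiant [8] showed that the known-variance rate, which is out of reach on the line, is nearly attainable in the plane.

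Neither approach covers overlapping heterogeneous clusters. Deconvolution needs the noise level. Methods for one center select precise observations by their proximity to a candidate center, and this selection distorts the higher moments that distinguish several centers. We show that harmonic moments survive such a selection.

Our contributions are as follows.

- *Rates for every heterogeneity profile.* We express the minimax error for the directions through an explicit effective sample size, and attain it adaptively.
- *The number of clusters.* We find the minimax separation for estimating it, with no condition on the rank of the centers or on the ratios of the scales.
- *A critical dimension.* Unknown heterogeneity costs at most logarithmic factors, for all profiles, if and only if $p\ge4K-1$.

Section 2 defines the model, Section 3 the estimator, and Section 4 states the results. Section 5 concludes, and the appendices contain all proofs.

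**Notation.** Positive constants $c,C,C_0,\dots$ depend only on $K$, and $n\ge C$ throughout. We write $P_V$ for the orthogonal projection onto $V$. A line through the origin is represented by either of its unit vectors. The distance between lines is $d(u,u')=(1-\langle u,u'\rangle^2)^{1/2}$, and $d_H$ is the associated Hausdorff distance.

## 2 The Individual-heterogeneous Gaussian Mixture Model

We observe
$$x_i=\omega_i\theta_{z_i}+\sigma_ig_i\in\mathbb R^p,\qquad i=1,\dots,n,\tag{1}$$
where the $g_i$ are independent $N(0,I_p)$ vectors. The labels $z_i\in[K_0]$, the nonzero centers $\theta_k$, and the positive numbers $\omega_i,\sigma_i$ are unknown. Only a bound $K\ge\max\{K_0,2\}$ is known. This includes the Gaussian versions of both settings proposed in [1] for estimating the number of clusters.

The lengths of the centers are not identifiable. Our targets are $K_0$ and the set $U$ of lines through $u_k=\theta_k/\|\theta_k\|$, which we assume distinct. Their separation is $\Delta=\min_{k\ne l}d(u_k,u_l)$, with $\Delta=1$ if $K_0=1$.

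The *blur* of observation $i$ is
$$s_i=\sigma_i/(\omega_i\|\theta_{z_i}\|).$$
We assume only that $s_i\le1$. Thus the whole signal may be as small as the noise in one coordinate. For $s\in(0,1]$, put
$$q=\min\{p-1,4K-2\},\qquad m(s)=\min_k|\{i:z_i=k,\ s_i\le s\}|,$$
$$\Lambda(s)=\sum_{i=1}^n\min\{1,s/s_i\}^q,\qquad \nu(s)=\frac{m(s)^2}{\Lambda(s)}.$$
Here $m(s)$ counts the observations in each cluster that are precise at resolution $s$. The quantity $\Lambda(s)$ also counts imprecise observations that look precise by chance. We call $\nu(s)$ the *effective sample size*. Note that $\nu\le m\le\Lambda$.

For $t>0$, define
$$\rho_r(t)=\inf_s s\Big(\frac t{\nu(s)}\Big)^{\frac1{2r}},\qquad \tau(t)=\inf_s s\Big(\frac{tp}{\nu(s)}\Big)^{\frac14},$$
$$\delta(t)=\inf_s s\max\Big\{\Big(\frac{tp}{\nu(s)}\Big)^{\frac14},\Big(\frac{tp}{\nu(s)}\Big)^{\frac12}\Big\}.$$
Each infimum is over $\{s\in(0,1]:\nu(s)\ge t\}$ and is capped at 1. Equivalently, each rate is the capped infimum of those $\epsilon$ for which $\nu(s)\phi(\epsilon/s)\ge t$ for some $s$, where $\phi$ is respectively
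$$\phi_r(\lambda)=\min\{1,\lambda^{2r}\},\quad\phi_\tau(\lambda)=\min\{1,\lambda^4/p\},\quad\phi_\delta(\lambda)=\min\{1,\lambda^2/p,\lambda^4/p\}.\tag{2}$$

## 3 Estimation Algorithm

### 3.1 Ideal Case

We first suppose that expectations are available. A *window* $W$ consists of orthonormal vectors $v,e_1,\dots,e_q$ and a width $s\in(0,1]$. Write
$$x_v=\langle v,x\rangle,\qquad x_\perp=(\langle e_j,x\rangle)_{j\le q},\qquad w(x)=\frac{x_\perp}{s\,x_v}.$$
We say that $x\in W$ if $x_v\ne0$ and $\|w(x)\|\le1$.

A *test polynomial* is a homogeneous harmonic polynomial $h$ on $\mathbb R^q$, of degree between 1 and $2K-1$, with $|h|\le1$ on the unit ball. It *vanishes on* a set $A$ if $h(a_\perp)=0$ for all $a\in A$.

**Lemma 1.** *Let $x=u+\sigma g$ with $u\in\mathbb R^p$. There is a number $\gamma=\gamma(W,r,u,\sigma)$ such that every test polynomial of degree $r$ satisfies*
$$\mathbb E[h(w(x));\,x\in W]=\gamma\,h(u_\perp/s).$$
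*If $\|u\|=1$, then:*

*(a) $\gamma\ge0$ when $r$ is even or $\langle u,v\rangle\ge0$;*

*(b) $\gamma\ge c$ when $\|u-v\|\le s/2$ and $\sigma\le2s$;*

*(c) $\mathbb P(x\in W)\le C\min\{1,s/\sigma\}^q$ when $\sigma\le2$.*

A polynomial that vanishes on the true lines therefore has mean zero in the window, whatever the scales and noise levels are. Conversely, every wrong candidate is exposed by some such polynomial.

**Lemma 2.** *Let $U$ be a set of at most $K$ lines, and let $u\in U$, $\epsilon>0$ and $s\in(0,1]$. Suppose that either*

*(a) $p=q+1\ge5$, and $A$ is a nonempty set of lines with $|A|+|U|\le r+1\le2K$ and $d(u,A)\ge\epsilon$; or*

*(b) $p\ge4K$, $r=2$, and $A$ is a subspace of dimension at most $K$ with $\operatorname{dist}(u,A)\ge\epsilon$.*

*Then there are a window of width $s$ and a test polynomial $h$ vanishing on $A$ with the following property. For $x=u'+\sigma g$ with $u'\in U$, the mean $\mathbb E[h(w(x));x\in W]$ is nonnegative. It is at least $c\min\{1,\epsilon/s\}^r$ if $u'=u$ and $\sigma\le2s$.*

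### 3.2 Real Case

Split the sample into two halves by fair coin flips, and fix a large constant $C_0$. We use three procedures. The last two handle a small number of very precise observations in high dimension, and are used only when $p\ge C_0\log n$.

**Harmonic test.** For a sample in a space of dimension $p'$, put $t_0=C_0p'\log n$. Let $N(W)$ be the number of observations in $W$, and let $S(W,h)=\sum_{x_i\in W}h(w(x_i))$. A set $A$ passes if
$$|S(W,h)|\le4\sqrt{t_0N(W)}+2t_0$$
for every window in that space and every test polynomial vanishing on $A$.

**Residual test.** A subspace $V$ passes if, for every set $I$ of first-half indices and every unit vector $e\perp V$,
$$\sum_{i\in I}\frac{\langle e,x_i\rangle^2}{\|P_{V^\perp}x_i\|^2}\le C_0\Big(1+\frac{|I|\log n}p\Big),$$
with the convention $0/0=0$.

**Covering count.** For $j\in[n]$, let $M\neq\{0\}$ be spanned by at most $K$ vectors, each a linear combination of at most $j$ first-half observations. A line $\ell\subset M$ *covers* $x$ if
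$$\operatorname{dist}(P_Mx,\ell)^2\le C_0\frac{\log n}p\|P_{M^\perp}x\|^2.$$
Take the least number of lines that cover all but at most $C_0j\log n$ second-half observations. Let $\hat K_2$ be its maximum over $j$ and $M$. When this procedure is not used, put $\hat K_2=1$.

**Algorithm 1.**

1. If $p\le4K-1$, set $L=\mathbb R^p$. Otherwise find a subspace of dimension at most $K$ that passes the harmonic and residual tests on the first half. Extend it to a subspace $L$ of dimension $q+1$.
2. Project the second half onto $L$. Consider the nonempty sets of at most $K$ lines in $L$ that pass the harmonic test on these projections. Let $\hat K_1$ be their least cardinality, and let $\mathcal A$ be the closure of this family under $d_H$.
3. Return $\hat K=\max\{\hat K_1,\hat K_2\}$ and
$$\hat U\in\arg\min_{A\in\mathcal A}\ \max_{B\in\mathcal A}\ \max_{a\in A}d(a,B).$$

If a search finds nothing, the output is arbitrary. For fixed $p$ and large $n$, only the harmonic test is used. The algorithm is then described by real first-order formulas of polynomial size and degree in boundedly many variables, so quantifier elimination [10] evaluates it with polynomially many arithmetic operations. For growing $p$, the searches are exhaustive and we claim no efficient implementation.

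## 4 Minimax Rates

The first theorem holds for arbitrary fixed values of the $2n$ individual parameters.

**Theorem 1.** *Let $p\ge5$ and $t=C_2\log^3n$, with $C_2$ sufficiently large. With probability at least $1-C/n$, Algorithm 1 satisfies both of the following.*

*(i) $d_H(\hat U,U)\le8\{\rho_{2K-1}(t)+\delta(t)\}$.*

*(ii) $1\le\hat K\le K_0$. If $K_0\ge2$ and $\Delta\ge16\{\rho_{2K_0-2}(t)+\tau(t)\}$, then $\hat K=K_0$.*

To compare estimators profile by profile, fix any probability measure $Q$ on $(0,1]$. Let $\mathcal P(Q)$ consist of the models (1) with at most $K$ clusters in which the tuples $(z_i,\omega_i,\sigma_i,\tilde s_i)$ are i.i.d. and independent of the noise, and
$$\tilde s_i\sim Q,\qquad \tilde s_i/2\le s_i\le\tilde s_i,\qquad\mathbb P(z_i=k\mid\tilde s_i)\ge4^{-K}\quad(k\in[K_0]).$$
Define $\nu^Q,\rho_r^Q,\tau^Q,\delta^Q$ as before, starting from
$$m^Q(s)=nQ((0,s]),\qquad\Lambda^Q(s)=n\int\min\{1,s/s'\}^q\,Q(ds').$$
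An *oracle* is an estimator that is also given all $\omega_i,\sigma_i,\tilde s_i$.

**Theorem 2.** *Let $p\ge2$ and $t_*=c_0/\log^2n$, with $c_0$ sufficiently small. The following hold for every $Q$, even for estimators that know $Q$.*

*(i) For every estimator $\hat U$, some model in $\mathcal P(Q)$ gives*
$$\mathbb P\big(d_H(\hat U,U)\ge c\{\rho^Q_{2K-1}(t_*)+\delta^Q(t_*)\}\big)\ge1/4.$$

*(ii) Let $2\le K_0\le K$. Every estimator of the number of clusters errs with probability at least $1/4$ on some model in $\mathcal P(Q)$ with at most $K_0$ clusters and*
$$\Delta\ge c\{\rho^Q_{2K_0-2}(t_*)+\tau^Q(t_*)\}.$$

*(iii) If $p\ge4K-1$, both statements also hold for oracles.*

**Corollary 1.** *Let $p\ge5$. Over $\mathcal P(Q)$, Theorem 1 holds with $\rho_r^Q,\tau^Q,\delta^Q$ in place of $\rho_r,\tau,\delta$ and with larger constants. With $Cn\log^5n$ observations, its bounds are at most a constant multiple of those in Theorem 2 with $n$ observations.*

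In this sense, $\rho^Q_{2K-1}+\delta^Q$ is the minimax error for the directions, and $\rho^Q_{2K_0-2}+\tau^Q$ is the minimax separation for counting the clusters. We give two examples, omitting logarithmic factors and the cap at 1.

*Comparable observations.* If all blurs are of order $s$, these two quantities are respectively
$$s\big\{n^{-\frac1{4K-2}}+(p/n)^{\frac14}+(p/n)^{\frac12}\big\}\quad\text{and}\quad s\big\{n^{-\frac1{4K_0-4}}+(p/n)^{\frac14}\big\}.$$
When $p$ is polynomially smaller than $n$, the clusters can thus be counted at a separation that is a vanishing fraction of the noise level.

*Power-law heterogeneity.* If $Q((0,s])=s^\alpha$ and $p\ge5$ is fixed, the minimax error is $n^{-1/\kappa}$, where
$$\kappa=\min\big\{4K-2,\ \max\{\alpha,\ 2\alpha-p+1\}\big\}.\tag{3}$$

**Corollary 2 (critical dimension).** *If $p\ge4K-1$, Algorithm 1 matches the best oracle for every $Q$, in the sense of Corollary 1. If $2\le p<4K-1$, there is a $Q$ for which the minimax error for $U$ exceeds the error of an oracle by a factor $n^c$.*

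Some lower bound on the dimension is needed in Theorem 1.

**Proposition 1.** *For $p=2$, there are two i.i.d. models with all blurs in $[1/4,1]$ whose $n$-sample laws are within $C/n$ in total variation. One has a single cluster. The other has two equally likely clusters with $\Delta\ge c/\log n$.*

### 4.1 Comparison with Prior Work

| Work | Clusters | Unknown individual parameters | Result |
|---|---|---|---|
| [1] | Known number, well separated | Scales and noise levels | Sufficient conditions for label recovery |
| [2–4] | Overlapping | None | Minimax rate for the mixing distribution |
| [5] | Overlapping | None | Minimax separation for the number of clusters |
| [6–9] | One | Noise levels | Rates for the mean |
| This paper | Overlapping | Scales and noise levels | Minimax rates for the directions and their number, for each profile |

*Homogeneous mixtures.* Our first example has the exponents found in [4] and [5]. In their settings those results are sharper, since they have no logarithmic losses and come with practical estimators. We borrow the projection step from [4], polynomial interpolation from [3], and the least favorable homogeneous configurations from [2–5].

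*Unknown variances.* Our windows are inspired by the balance tests of [8], which compare a first-order asymmetry with a local count. The step to several overlapping centers rests on Lemmas 1 and 2. The first derives from the classical Hecke–Bochner identity [11, Ch. IV]. The second uses the familiar fact that powers of a complex coordinate are unbiased under circular noise. Our critical condition says that each line has codimension at least $4K-2$. For $K=1$, this is the threshold 2 of [8].

*The original model.* The guarantee in [1] deteriorates polynomially with $\omega_{\max}/\omega_{\min}$ and with the condition number of the centers. Neither quantity appears here. On the other hand, [1] allows general sub-Gaussian noise and growing $K$.

## 5 Conclusion

For estimating and counting its directions, an individual-heterogeneous Gaussian mixture behaves like a homogeneous one with $\nu(s)$ observations of blur $s$, where $s$ is optimized for each term of the rate. The dimension $4K-1$ decides whether this always matches what known heterogeneity would give.

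Several questions remain. We have no matching upper bound for $p=3,4$, and the logarithmic factors are not optimized. Optimality is proved only when the clusters have comparable profiles. Growing $K$, non-Gaussian noise and efficient computation in high dimension are not treated.

## Appendix A Technical proofs

### A.1 Proof of Lemma 1

Let $Y\sim N(\mu,\sigma^2I_q)$ and $\tilde Y\sim N(\tilde\mu,\sigma^2I_{q+2r})$, with $\|\tilde\mu\|=\|\mu\|$. For bounded measurable $\psi$,
$$\mathbb E[h(Y)\psi(\|Y\|)]=h(\mu)\,\mathbb E\psi(\|\tilde Y\|).\tag{4}$$
Indeed, take $\psi(y)=e^{-ay^2/2}$ with $a\ge0$, and put $b=1+a\sigma^2$. Completing the square and using the mean value property, the left side equals $b^{-q/2}e^{-a\|\mu\|^2/(2b)}h(\mu/b)$. By homogeneity this equals the right side. Uniqueness of Laplace transforms gives (4).

The variables $x_v$ and $x_\perp$ are independent. Apply (4) to $Y=x_\perp$, conditionally on $x_v$. This gives the stated identity with
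$$\gamma=\int_0^\infty y^{-r}\,\mathbb P(\|\tilde Y\|\le sy)\,\{f(y)+(-1)^rf(-y)\}\,dy,$$
where $f$ is the density of $x_v$. The integral converges because the probability is $O(y^{q+2r})$. Since $f(-y)=f(y)e^{-2y\langle u,v\rangle/\sigma^2}$, part (a) follows.

In (b), we have $\langle u,v\rangle\ge7/8$, $\|u_\perp\|\le s/2$ and $\sigma\le2$. The interval $[7/8,3]$ has $f$-mass at least $1/3$. On it, $f(-y)\le e^{-1/3}f(y)$ and
$$\mathbb P(\|\tilde Y\|\le sy)\ge\mathbb P\big(\chi^2_{q+2r}\le(3/16)^2\big).$$
Hence $\gamma\ge c$.

For (c), the density of $x_\perp$ is at most $\sigma^{-q}$. Therefore $\mathbb P(x\in W)\le C(s/\sigma)^q\,\mathbb E|x_v|^q\le C(s/\sigma)^q$. ∎

### A.2 Proof of Lemma 2

**Case (a).** We may assume $\epsilon\le s$. Since $w(-x)=w(x)$, we may orient each $b\in U\cup A$ so that $\langle b,u\rangle\ge0$. Put $d_b=d(b,u)$.

There is a unit vector $e_3\perp u$ with $|\langle e_3,b\rangle|\ge cd_b$ for all these $b$. A uniformly random one works with positive probability, by a union bound over at most $2K$ points. Complete it to an orthonormal basis $u,e',e_2,e_3,\dots,e_q$. With $\psi=\arcsin(s/4)$, define the window by
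$$v=u\cos\psi-e'\sin\psi,\qquad e_1=u\sin\psi+e'\cos\psi.$$
Then $\|u-v\|\le s/2$. Introduce the complex coordinates
$$\xi_b=\langle e_1,b\rangle+\mathrm i\langle e_2,b\rangle,\qquad\eta_b=\langle e_3,b\rangle+\mathrm i\langle e_4,b\rangle.$$
They satisfy $\eta_u=0$, $|\xi_b-s/4|\le\sqrt2d_b$ and $|\eta_b|\ge cd_b$. Consequently $|\eta_b/\xi_b|\ge c'\min\{1,d_b/s\}$ for some $c'\in(0,1]$, where the ratio may be infinite. Set
$$\varrho=\frac{c'\epsilon}{100Ks},\qquad y_b=\frac{\eta_b}{\varrho\,\xi_b}.$$
If $|y_b|<1$, then $d_b<\epsilon/(100K)$, so $|\arg\xi_b|\le1/(10K)$. Hence
$$|y_b|<1\quad\Longrightarrow\quad b\notin A,\quad\langle b,v\rangle>0,\quad\operatorname{Re}\xi_b^r>0.\tag{5}$$

Divide the open unit disc into $2K+1$ concentric rings of equal width, the first being a disc. One ring contains no $y_b$, and it is not the first because $y_u=0$. Let $\mathcal O$ be its middle circle. Call $b$ *inner* or *outer* according to the position of $y_b$ relative to $\mathcal O$. Every $y_b$ is at distance at least $c$ from $\mathcal O$.

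Let $\Pi(y)=\prod(1-y/y_b)$, the product being over outer $b$ with finite $y_b$. Its coefficients are bounded by $C$, and $|\Pi|\ge c$ on and inside $\mathcal O$. Let $R$ be the Lagrange interpolant of $1/\Pi$ at the distinct inner values $y_{(1)},y_{(2)},\dots$. Its Newton coefficients are
$$\frac1{2\pi\mathrm i}\oint_{\mathcal O}\frac{dy}{\Pi(y)\prod_{l\le j}(y-y_{(l)})},$$
and these are also bounded by $C$.

Thus $F=\Pi R=\sum_jF_jy^j$ has bounded coefficients and degree at most $r$. Its degree is at most $r-1$ if some $y_b$ is infinite. The form
$$H(\xi,\eta)=\sum_{j=0}^rF_j\,(\varrho\xi)^{r-j}\eta^j$$
therefore vanishes at $(\xi_b,\eta_b)$ for every outer $b$. It equals $(\varrho\xi_b)^r$ for every inner $b$.

Take $h(w)=c\operatorname{Re}H(w_1+\mathrm iw_2,w_3+\mathrm iw_4)$. This is harmonic, being the real part of a holomorphic function, and it is a test polynomial for small $c$. By (5), it vanishes on $A$. By (5) and Lemma 1(a), all the means are nonnegative. Finally $h(u_\perp/s)=c(\varrho/4)^r$, and Lemma 1(b) applies.

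**Case (b).** Let $e=P_{A^\perp}u/\|P_{A^\perp}u\|$. Choose orthonormal $e',e_2$ orthogonal to $A+\operatorname{span}U$. Put $\epsilon_0=\min\{\epsilon,s/4\}$, and choose a unit vector $e_1\in\operatorname{span}(e,e')$ with $\langle e_1,u\rangle=\epsilon_0$. Let $v$ be the normalization of $u-\epsilon_0e_1$, and complete the window arbitrarily. Then $\|u-v\|\le\sqrt2\epsilon_0\le s/2$.

The polynomial $h(w)=w_1^2-w_2^2$ vanishes on $A$ and is nonnegative on $U$. Also $h(u_\perp/s)=(\epsilon_0/s)^2$. Lemma 1 finishes the proof. ∎

### A.3 Proof of Theorem 1

The algorithm is unchanged when individual observations are rescaled, so assume $x_i=u_{z_i}+s_ig_i$. We choose $C_0$ first, then the constant $C_1$ of Lemmas 4 and 5, and then $C_2$.

The proof uses at most four widths $s$. They are deterministic and satisfy $m(s)\ge\nu(s)\ge t$. By Chernoff's inequality, each half contains at least $m(s)/4$ observations of blur at most $s$ from each cluster. This event and all those below hold together with probability at least $1-C/n$.

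*Step 1: the harmonic test.* Consider either the first half or, conditionally on it, the projected second half. The sets $\{x\in W:h(w(x))>y\}$ are described by boundedly many polynomial inequalities of bounded degree in $Cp'$ parameters. By Lemma 3, their counts satisfy $|\sqrt N-\sqrt{\mathbb EN}|\le\sqrt{t_0}$. Integrating over $y\in[0,1]$, for both $h$ and $-h$, gives
$$|S(W,h)-\mathbb ES(W,h)|\le4\sqrt{t_0N(W)}+2t_0$$
for all $W,h$. Taking $y<-1$ gives $N(W)\le2\mathbb EN(W)+2t_0$.

By Lemma 1, every subspace or union of lines containing the means of the sample passes. Together with Lemma 4, this shows that both searches succeed and that $\hat K_1\le K_0$.

Suppose that the $i$th blur in this sample lies in $[s_i,2s_i]$, and that a passing set $A$ satisfies a hypothesis of Lemma 2. That lemma and Lemma 1(c) give
$$c\,m(s)\min\{1,\epsilon/s\}^r\le\mathbb ES(W,h)\le C\big(\sqrt{t_0\Lambda(s)}+t_0\big).$$
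If $\Lambda(s)\le t_0$, then $\nu(s)\le t_0$. In either case, therefore,
$$\nu(s)\,\phi_r(\epsilon/s)\le Ct_0.\tag{6}$$

*Step 2: the subspace.* Write $\lambda=\epsilon/s$. We claim that $\max_k\operatorname{dist}(u_k,L)<\epsilon$ whenever
$$\nu(s)\phi_\tau(\lambda)\ge t\quad\text{and}\quad\min\{p,\lambda^2\}<C_1\log n.\tag{7}$$
This is trivial if $L=\mathbb R^p$. Otherwise, the second inequality in (7) gives $p\phi_\tau(\lambda)\le(C_1\log n)^2\phi_2(\lambda)$. Hence
$$\nu(s)\phi_2(\lambda)\ge(C_2/C_1^2)\,p\log n.$$
For large $C_2$, inequality (6) with Lemma 2(b) excludes every passing subspace at distance at least $\epsilon$ from some $u_k$. This proves the claim.

*Step 3: the lines.* Suppose $\max_k\operatorname{dist}(u_k,L)<\epsilon\le1/4$. Let $u_k'$ be the normalization of $P_Lu_k$, and let $U'$ be the set of these lines. Then $d(u_k,u_k')<\epsilon$, and the projected blurs lie in $[s_i,2s_i]$. The set $U'$ passes the test.

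Let $r\le 2K-1$ and $\rho_r(t)<1$. Choose $s$ with $\nu(s)\phi_r(2\rho_r(t)/s)\ge t$. By (6) with Lemma 2(a), every passing set with $|A|+K_0\le r+1$ satisfies
$$\max_kd(u_k',A)\le2\rho_r(t).\tag{8}$$

*Step 4: proof of (i).* We may assume that both rates are below $1/8$. Put $\epsilon=2\delta(t)$ and choose $s$ with $\nu(s)\phi_\delta(\lambda)\ge t$. If $\min\{p,\lambda^2\}\ge C_1\log n$, apply Lemma 4. Otherwise (7) holds, because $\phi_\delta\le\phi_\tau$. In both cases $\max_k\operatorname{dist}(u_k,L)<\epsilon$.

With $r=2K-1$, inequality (8) holds for all passing sets, and by continuity throughout $\mathcal A$. In particular it holds for $\hat U$. It also shows that the objective defining $\hat U$ is at most $2\rho_{2K-1}(t)$ at $U'$. By minimality, and since $U'\in\mathcal A$,
$$\max_{a\in\hat U}d(a,U')\le2\rho_{2K-1}(t).$$
Thus $d_H(\hat U,U)\le2\rho_{2K-1}(t)+2\delta(t)$.

*Step 5: proof of (ii).* Step 1 and Lemma 5 give $\hat K\le K_0$. Under the separation condition, put $\epsilon=2\tau(t)\le\Delta/8$ and choose $s$ with $\nu(s)\phi_\tau(\lambda)\ge t$. If $\min\{p,\lambda^2\}\ge C_1\log n$, Lemma 5 gives $\hat K_2=K_0$.

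Otherwise (7) holds, so the lines $u_k'$ are at least $3\Delta/4$ apart. A passing set with fewer than $K_0$ lines would satisfy (8) with $r=2K_0-2$. Two of the $u_k'$ would then be within $4\rho_r(t)\le\Delta/4$ of each other, a contradiction. Hence $\hat K_1=K_0$. ∎

### A.4 Proof of Theorem 2

For a finitely supported law $\Gamma$ on $\{1\le\|\theta\|\le2\}$, let
$$x_i=\omega_i(\vartheta_i+\tilde s_ig_i),\qquad\vartheta_i\sim\Gamma,\quad\tilde s_i\sim Q,\quad\log\omega_i\sim\mathrm{Unif}[0,T],$$
with all variables independent. As $T\to\infty$, the law of $(x_i/\|x_i\|,\log\|x_i\|)$ comes within $o(1)$ in total variation of the law of the direction paired with an independent $\mathrm{Unif}[0,T]$ variable. We use finitely many $\Gamma$, so for large $T$ it suffices to compare the laws of the directions. For an oracle, it suffices to compare the laws of $(\tilde s_i,x_i/\omega_i)$.

In each construction, $\epsilon$ is half the rate under consideration. Then $\sup_s\nu^Q(s)\phi(\epsilon/s)\le t_*$ for the corresponding $\phi$ in (2). Write $\lambda=\epsilon/s$ and
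$$D(f,f')=\int\frac{(f-f')^2}{f+f'},\qquad D_s=D\big(\Gamma*N(0,s^2I),\ \Gamma'*N(0,s^2I)\big).$$
The divergence $D$ lies between the squared Hellinger distance and twice that quantity. Hence $n$-fold products are within $\sqrt{nD}$ in total variation. By Lemma 6, whenever $D_s\le C\phi(\lambda)$ for all $s$, the two experiments are within $1/5$ in total variation. This includes oracle experiments when $p\ge4K-1$.

Below, $e_1,e_2$ are coordinate vectors. For $a,a'\perp e_1$ of norm at most 1, the lines through $e_1+a$ and $e_1+a'$ are at distance at least $\|a-a'\|/2$.

*The term $\rho_r$.* Give the point $e_1+(j\epsilon/r)e_2$ the weight $2^{1-r}\binom rj$, for $0\le j\le r$. Let $\Gamma$ consist of the even $j$ and $\Gamma'$ of the odd $j$. Their moments agree through order $r-1$, since an $r$th finite difference annihilates polynomials of lower degree. The first mixture density is at least $2^{1-r}$ times that of $N(e_1,s^2I)$. The Hermite expansion therefore gives, for $\lambda\le1$,
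$$D_s\le2^{r-1}\sum_{j\ge r}\lambda^{2j}/j!\le C\lambda^{2r}.$$
Since always $D_s\le2$, we get $D_s\le C\phi_r(\lambda)$.

All $r+1$ lines are at least $\epsilon/(2r)$ apart. For $r=2K-1$, both models have $K$ clusters. For $r=2K_0-2$, they have $K_0$ and $K_0-1$ clusters. Le Cam's two-point method gives the terms involving $\rho$.

If $p<4K-1$, then $\tau^Q\le\delta^Q\le C\rho_2^Q\le C\rho^Q_r$ for every $r\ge2$, and the proof is complete. Assume from now on that $p\ge4K-1$.

*The term $\delta$.* For $\zeta\in\{\pm1\}^{p-2}$, put $b_\zeta=2^{-1/2}(0,1,\zeta/\sqrt{p-2})$. Let $\Gamma_\zeta$ be uniform on $e_1\pm\epsilon b_\zeta$. For neighboring sign vectors, $\|b-b'\|^2=2/(p-2)$, so convexity gives $D_s\le C\lambda^2/p$.

For $\lambda\le1$, the likelihood ratio to $N(e_1,s^2I)$ is $e^{-\lambda^2/2}\cosh(\lambda\langle b,g\rangle)\ge e^{-1/2}$. Therefore
$$D_s\le C\{\cosh(\lambda^2)-\cosh(\lambda^2\langle b,b'\rangle)\}\le C\lambda^4/p.$$
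Thus $D_s\le C\phi_\delta(\lambda)$.

Since $\langle b_\zeta,b_{\zeta'}\rangle\ge0$, sign vectors at Hamming distance $j$ give line sets at Hausdorff distance at least $c\epsilon\sqrt{j/p}$. Round $\hat U$ to the nearest line set of this family. Neighboring experiments are within $1/5$ in total variation, so Assouad's lemma [12, Theorem 2.12] gives expected Hamming error at least $0.4(p-2)$ for some $\zeta$. The Hamming error is then at least $0.2(p-2)$ with probability at least $1/4$. On that event $d_H(\hat U,U)\ge c\epsilon$.

*The term $\tau$.* Compare the single center $e_1$ with the equally likely centers $e_1\pm\epsilon b$. Here $b$ is drawn once, uniformly from $\{0\}\times\{\pm(p-1)^{-1/2}\}^{p-1}$. The two lines are at least $\epsilon$ apart.

Put $\lambda_i=\epsilon/\tilde s_i$. By (9) below and Markov's inequality, $\sum_i\min\{1,\lambda_i^4/p\}\le1/100$ with probability at least $0.99$. On this event $\sum_i\lambda_i^4\le p/100$. Given the $\tilde s_i$, the second moment of the likelihood ratio is then
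$$\mathbb E_{b,b'}\prod_i\cosh(\lambda_i^2\langle b,b'\rangle)\le\mathbb E\,e^{p\langle b,b'\rangle^2/200}\le\Big(1-\frac p{100(p-1)}\Big)^{-1/2}\le1.01.$$
The oracle experiments are thus within $1/5$ in total variation.

For each assertion, using the construction with the larger rate completes the proof. ∎

### A.5 Proofs of Corollaries 1 and 2

Fix $s$ with $\nu^Q(s)\ge C\log^3n$. Chernoff's inequality gives, with probability at least $1-C/n$,
$$m(s)\ge4^{-K}m^Q(s)/2,\qquad\Lambda(s)\le2^{q+1}\Lambda^Q(s).$$
Hence $\nu(s)\ge c\nu^Q(s)$. Apply this at a near-minimizing width for each rate, and apply Theorem 1 conditionally on the individual parameters. Since $\nu^Q$ is proportional to $n$, the rates depend on $(n,t)$ only through $n/t$. This proves Corollary 1. With Theorem 2(iii), it also proves the first part of Corollary 2.

For $Q((0,s])=s^\alpha$, integration gives $\Lambda^Q(s)\asymp ns^{\min\{\alpha,q\}}$, with an extra factor $\log(e/s)$ if $\alpha=q$. Up to that factor,
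$$\nu^Q(s)\asymp ns^{\max\{\alpha,2\alpha-q\}}.$$
Minimizing over $s$ shows that $\rho^Q_{2K-1}$ equals $n^{-1/\kappa}$ up to logarithms, with $\kappa$ as in (3). For fixed $p$, the term $\delta^Q$ is at most a constant multiple of it.

Now let $2\le p<4K-1$ and $\alpha=p-\frac12$. Then $\kappa>\alpha$, and Theorem 2 gives the lower bound $n^{-1/\kappa}$ up to logarithms. An oracle can keep only the observations with $\tilde s_i\le s_0=(C\log n/n)^{1/\alpha}$. With high probability every cluster is represented, and the line through each retained observation is within $Cs_0\sqrt{\log n}$ of its true line. A best Hausdorff approximation of these lines by at most $K$ lines has error at most $Cs_0\sqrt{\log n}$. This is smaller than the lower bound by a power of $n$. ∎

### A.6 Proof of Proposition 1

Let $B_t$ be planar Brownian motion started at $e_1$. Then $B_{1/4}$ follows the model with one cluster and blur $1/2$. For $a\le1/8$, let $T$ be the first time that $B$ hits one of the two lines at angles $\pm a$. Define
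$$E=\Big\{T\le a,\ \max_{t\le T}\|B_t-e_1\|\le1/4\Big\}.$$
If $E$ fails, then either $B$ moves by more than $1/4$ before time $a$, or its second coordinate stays in $[-2a,2a]$ until time $a$. The first event has probability at most $Ce^{-c/a}$ by the reflection principle. So does the second, because each time interval of length $a^2$ gives a constant chance of leaving the strip.

By the strong Markov property, on $E$ and given the path up to $T$,
$$B_{1/4}\sim N\big(B_T,(\tfrac14-T)I_2\big).$$
Here $B_T$ lies on one of the two rays at angles $\pm a$, and the blur lies in $[1/4,1]$. By symmetry, the law of $B_{1/4}$ given $E$ is a model with two equally likely clusters. It is within $\mathbb P(E^c)$ of the unconditional law in total variation. Taking $a=c'/\log n$ makes this at most $C/n^2$. ∎

## Appendix B Technical lemmas

The first lemma is the relative deviation bound of Vapnik and Chervonenkis. We include its proof because our observations are not identically distributed.

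**Lemma 3.** *Suppose a class of sets picks out at most $e^a$ subsets of any $2n$ points, where $a\ge\log n$. For at most $n$ independent observations, with probability at least $1-n^{-2}$, the count $N$ of every set in the class satisfies*
$$|\sqrt N-\sqrt{\mathbb EN}|\le C\sqrt a.$$

By Warren's theorem [13], $k$ polynomials of bounded degree in $j$ variables have at most $(Ck)^j$ sign patterns. Thus $a=Cj\log n$ is allowed for sets described by boundedly many such inequalities in $j$ parameters.

*Proof.* Let $N'$ be the count in an independent copy of the sample. For each set of positive mean,
$$\mathbb E(\sqrt{N'}-\sqrt{\mathbb EN})^2\le\operatorname{Var}(N')/\mathbb EN\le1.$$
So this deviation is at most 2 with probability at least $3/4$, and
$$\mathbb P\big(\sup|\sqrt N-\sqrt{\mathbb EN}|>y+2\big)\le\tfrac43\,\mathbb P\big(\sup|\sqrt N-\sqrt{N'}|>y\big).$$
The event on the right implies $|N-N'|>y\sqrt{N+N'}$ for some set. Swap each observation with its copy at random. Hoeffding's inequality and a union bound show that the event has probability at most $2e^{a-y^2/2}$. Take $y=C\sqrt a$. ∎

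In the next two lemmas, $p\ge C_0\log n$ and $x_i=u_{z_i}+s_ig_i$. The width $s$ is fixed, and each half contains at least $m(s)/4$ observations of blur at most $s$ from each cluster. The constant $C_1$ is sufficiently large in terms of $C_0$. The conclusions hold with probability at least $1-C/n$, and we may assume $\|g_i\|\le2\sqrt p$ for all $i$.

**Lemma 4.** *The subspace $V^*=\operatorname{span}U$ passes the residual test. Put $\Xi=\min\{p,(\epsilon/s)^2\}$. If $\Xi\ge C_1\log n$ and $m(s)\Xi\ge C_1p$, then every passing subspace $V$ satisfies $\max_k\operatorname{dist}(u_k,V)<\epsilon$.*

*Proof.* A matrix with $j$ independent, centered, isotropic and uniformly sub-Gaussian columns in dimension $p'$ has squared norm at most $C(p'+j+y)$, with probability at least $1-2e^{-y}$ [14, Theorem 4.6.1]. The normalized residuals from $V^*$ are independent and uniform on the unit sphere of a space of dimension $p'\ge p/2$. Multiply them by $\sqrt{p'}$, take $y=(|I|+2)\log n$, and sum the failure probabilities over $I$. This proves the first claim.

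Let $I$ index the first-half observations of cluster $k$ with blur at most $s$. The same bound gives $\sum_{i\in I}\langle e,g_i\rangle^2\le C(p+|I|)$ for all unit vectors $e$.

Suppose $\epsilon'=\operatorname{dist}(u_k,V)\ge\epsilon$, and take $e=P_{V^\perp}u_k/\epsilon'$. The number of $i\in I$ with $s|\langle e,g_i\rangle|>\epsilon'/2$ is at most $C(p+|I|)/\Xi\le|I|/2$. Each other index contributes at least
$$\frac{(\epsilon'/2)^2}{(\epsilon'+2s\sqrt p)^2}\ge\frac\Xi{36p}$$
to the test. The total is at least $|I|\Xi/(72p)$, which exceeds $C_0(1+|I|\log n/p)$. ∎

**Lemma 5.** *We have $\hat K_2\le K_0$. Equality holds if $K_0\ge2$ and $\lambda=\Delta/s$ satisfies*
$$\lambda^2\ge C_1\log n,\qquad m(s)\min\{p,\lambda^4\}\ge C_1p\log^2n.$$

*Proof.* Condition on the first half. Fix $M$ and lines $\ell_k\subset M$ containing $P_Mu_k$. Then $\operatorname{dist}(P_Mx_i,\ell_{z_i})\le s_i\|P_Mg_i\|$. Moreover $\|P_{M^\perp}x_i\|^2/s_i^2$ is stochastically larger than $\chi^2_{p-K}$. Each observation is therefore uncovered with probability at most
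$$\mathbb P(\chi^2_K>\tfrac14C_0\log n)+\mathbb P(\chi^2_{p-K}<p/4)\le1/n.$$

For fixed $j$, there are at most $n^{Kj}$ choices of the observations used to span $M$. For each choice, the uncovered sets have $Cj$ real parameters. They are defined by inequalities of bounded degree, since squared distances to a span are ratios of Gram determinants. Lemma 3 bounds the number of uncovered observations by $(1+C\sqrt{j\log n})^2\le C_0j\log n$, uniformly in $M$. A union bound over $j$ proves $\hat K_2\le K_0$.

For equality, take $j=\lfloor m(s)/(5C_0\log n)\rfloor\ge1$. Then $j\lambda^4/p\ge C_1\log n/(10C_0)$. For each $k$, average $j$ first-half observations of cluster $k$ with blur at most $s$, and write the average as $u_k+\zeta_k$. Let $M$ be the span of these averages. Gaussian tail bounds give
$$\|\zeta_k\|\le2s\sqrt{p/j},\qquad\|P_{V^*}\zeta_k\|\le Cs\sqrt{\log n},$$
and $\|P_Mg_i\|\le C\sqrt{\log n}$ throughout the second half.

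A second-half observation of cluster $k$ with blur at most $s$ satisfies $\|P_{M^\perp}x_i\|\le\|\zeta_k\|+s\|g_i\|\le4s\sqrt p$. Any line covering it is thus within $Cs\sqrt{C_0\log n}$ of $P_Mu_k$. Each cluster has more than $C_0j\log n$ such observations.

If fewer than $K_0$ lines sufficed, one line would be this close to both $P_Mu_k$ and $P_Mu_l$ for some $k\ne l$. Choose $a_1^2+a_2^2=1$ so that $b=a_1u_k+a_2u_l$ is orthogonal to that line. Then
$$\|P_Mb\|\le Cs\sqrt{C_0\log n}.$$

On the other hand, $\|b\|^2\ge1-|\langle u_k,u_l\rangle|\ge\Delta^2/2$. Put $\zeta=a_1\zeta_k+a_2\zeta_l$. Then $b+\zeta\in M$ and $\|P_{V^*}\zeta\|\le\|b\|/2$, so
$$\|P_Mb\|\ge\frac{\langle b,b+\zeta\rangle}{\|b\|+\|\zeta\|}\ge cs\min\{\lambda,\lambda^2\sqrt{j/p}\}\ge cs\sqrt{\frac{C_1\log n}{C_0}}.$$
The two bounds contradict each other for large $C_1$. ∎

**Lemma 6.** *In the setting of Section A.4, let $\phi$ be one of the functions in (2), with $r\le2K-1$. Put $B_s=\phi(\epsilon/s)$ and $J=\sup_s\nu^Q(s)B_s$. If $p\ge4K-1$, then*
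$$n\int B_s\,Q(ds)\le C(J\log^2n+1/n).\tag{9}$$
*If $p\ge2$ and $D_s\le CB_s$ for all $s$, then the two laws $F,F'$ of $x_i/\|x_i\|$ satisfy*
$$nD(F,F')\le C(J\log^2n+1/n).$$
*For $p\ge4K-1$, the same bound holds for the laws of $(\tilde s_i,x_i/\omega_i)$.*

*Proof.* Drop the superscript $Q$. Put $\ell_n=1+2\log n$ and $G=\{s:m(s)>1/n\}$. For $s\sim Q$, the variable $m(s)/n$ is stochastically at least as large as a uniform variable on $[0,1]$. Hence
$$Q(G^c)\le n^{-2},\qquad n\int_G\frac{Q(ds)}{m(s)}\le\ell_n.\tag{10}$$

*Case $p\ge4K-1$.* Here $q=4K-2$, so $B_s$ is nonincreasing and $s^qB_s$ is nondecreasing in $s$. Writing $J^\circ$ for the left side of (9), it follows that $\Lambda(s)B_s\le J^\circ$. Therefore
$$(m(s)B_s)^2=\nu(s)B_s\cdot\Lambda(s)B_s\le JJ^\circ.$$
By (10), $J^\circ\le\ell_n\sqrt{JJ^\circ}+1/n$, so $J^\circ\le\ell_n^2J+2/n$. This is (9). The oracle divergence equals $\int D_s\,Q(ds)$, and it dominates $D(F,F')$ by data processing.

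*Case $p<4K-1$.* Here $q=p-1$. The direction of a $N(\theta,s^2I_p)$ vector has density
$$f_s(y)=(2\pi s^2)^{-q/2}\exp\Big(-\frac{\|\theta\|^2-\langle y,\theta\rangle^2}{2s^2}\Big)\,\mathbb E(\langle y,\theta\rangle+sZ)_+^q,\qquad Z\sim N(0,1).$$
The last two factors are nondecreasing in $s$, the last by convexity. Thus $f_{s'}\ge(s/s')^qf_s$ for $s'>s$.

Let $H_s$ and $\Sigma_s$ be the difference and the sum of the two direction densities given $\tilde s_i=s$. Put $\Sigma=\int\Sigma_s\,Q(ds)$. Data processing and the last inequality give
$$\int\frac{H_s^2}{\Sigma_s}\le CB_s,\qquad\Sigma\ge\frac{\Lambda(s)-m(s)}n\,\Sigma_s.$$
Let $G_1=\{s\in G:\Lambda(s)\ge2m(s)\}$. Cauchy–Schwarz with weight $m(s)/n$, together with (10), gives
$$\int\frac{(\int_{G_1}H_s\,dQ)^2}\Sigma\le C\ell_n\int_{G_1}\frac{m(s)B_s}{\Lambda(s)}\,dQ\le C\ell_nJ\int_G\frac{dQ}{m(s)}\le\frac{C\ell_n^2J}n.$$
On $G\setminus G_1$, we have $\nu(s)\ge m(s)/2$, so $B_s\le2J/m(s)$. Cauchy–Schwarz with weight $\Sigma_s$ now gives
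$$\int\frac{(\int_{G_1^c}H_s\,dQ)^2}\Sigma\le C\int_{G_1^c}B_s\,dQ\le C\Big(\frac{\ell_nJ}n+\frac1{n^2}\Big).$$
Finally, $D(F,F')$ is at most twice the sum of these two integrals. ∎
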